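\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Minimax rates for length generalization\\ in linear regression with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent linear regression tasks, each through only $m$ Gaussian examples. The coefficient vectors are drawn from an arbitrary unknown distribution on the unit ball of $\R^d$. The goal is to learn, in Wasserstein distance, the joint law of the labels of $\ell$ examples of a new task, where $m\le\ell<d$. We show that the minimax risk is of order $(d\log(n/d)/n)^{1/(2\ell-m)}$ whenever $2\ell-m>4$, with constants independent of $d$, and we find the minimax exponent in all remaining cases. For $\ell=m=1$ the loss is the sliced Wasserstein distance. Here our bounds answer in the negative, in every dimension $d\ge2$, the question of Lim, Ye and Han whether their rates for random coefficient models are optimal.
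\end{abstract}

\section{Introduction}

In meta-learning and in-context learning, a learner sees many related tasks, but only a few examples of each. It is then often used on tasks that come with more examples than any task seen in training. Whether it can succeed is first of all a statistical question: how much do many short sequences reveal about the law of longer ones?

The usual test case is linear regression with a random coefficient vector \cite{garg,raventos}. Let $\beta_1,\dots,\beta_n$ be unobserved independent draws from a distribution $\mu$ on the unit ball of $\R^d$. The data are
\begin{equation}\label{eq:model}
 (X_i,Y_i),\qquad Y_i=X_i\beta_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i\in\R^{m\times d}$ are independent standard Gaussian matrices, independent of the $\beta_i$. A test task has $\ell\ge m$ covariate vectors, which are the rows of a standard Gaussian matrix $G\in\R^{\ell\times d}$. Given $G$, its labels follow the law $\mu_G$ of $G\beta$, $\beta\sim\mu$. We measure the error of an estimate $\nu$ by
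\begin{equation}\label{eq:loss}
 \cW_p(\mu,\nu)=\big(\E_G\,W_p^p(\mu_G,\nu_G)\big)^{1/p},
\end{equation}
where $W_p$ is the Wasserstein distance on $\R^\ell$. By Kantorovich duality, $\cW_1(\mu,\nu)$ bounds the difference between the risks under $\mu$ and $\nu$ of every prediction rule whose loss is $1$-Lipschitz in the labels, however the rule depends on the covariates.

For $\ell=m=1$, \eqref{eq:model} is the classical random coefficient model and \eqref{eq:loss} is a multiple of the sliced Wasserstein distance $SW_p$. Lim, Ye and Han \cite[Thm.~4.2]{lim} proved that an arbitrary $\mu$ can be estimated in $SW_2$ at the rate
\begin{equation}\label{eq:lyh}
 n^{-1/(d+5)}\quad\text{for } 2\le d\le5,\qquad n^{-1/(2d-1)}\quad\text{for } d\ge6,
\end{equation}
and left open whether this is minimax optimal. If it were, the required number of tasks would be exponential in $d$ even without extrapolation in length. We show that this number is linear in $d$ for all fixed $m$ and $\ell$, with no assumption of smoothness, separation or low dimensionality on $\mu$. More precisely, for $m\le\ell<d$ we obtain the following results.
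\begin{itemize}
\item In theorem \ref{thm:minimax} we prove that, when $2\ell-m>4p$, the minimax risk in $\cW_p$ is
\[
 \Big(\frac dn\log\frac nd\Big)^{1/(2\ell-m)}
\]
up to constants independent of $n$ and $d$. Accuracy $\varepsilon$ thus takes of order $d\,\varepsilon^{-(2\ell-m)}\log(1/\varepsilon)$ tasks. For a given test length, each example missing from the training tasks costs a factor $1/\varepsilon$.
\item For $p=1$ we also settle the exponent for the six remaining pairs $(m,\ell)$. The risk is $(d/n)^{1/4}$ up to logarithms when $d\ge\log(n/d)$, and its exponent is $(d-\ell+2)/(4d-2m)$ when $d$ is fixed.
\item For $\ell=m$ the upper bounds hold for any unknown sub-Gaussian design. In corollary \ref{cor:sliced} we deduce that \eqref{eq:lyh} is never optimal. The minimax rate in $SW_1$ is exactly $n^{-(d+1)/(4d-2)}$ for $d\ge3$. In $SW_2$ the minimax exponent is $1/4$ for $d\le4$, and it exceeds $1/8$ for all $d$.
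\end{itemize}

For $p>1$ and $2\ell-m<4p$ our upper and lower bounds do not match in general. In particular, we do not determine the exact exponent in $SW_2$ for $d\ge5$. We also make no claim of computational efficiency.

Nonparametric estimation of a coefficient distribution goes back to Beran and Hall \cite{beranhall}, and minimum distance estimators were introduced in \cite{beranmillar}. Rates for smooth coefficient densities appear in \cite{hoderlein,holzmann}. The problem is a form of tomography \cite{johnstone,natterer}, and the exponent for recovering the density deteriorates as $d$ grows. The same observation model occurs in generative modelling from compressed data, where identifiability is studied in \cite{bora,tachella}. In learning theory, sample complexity bounds are available for separated finite mixtures of regression tasks \cite{kong}, for in-context regression under a Gaussian prior \cite{wu}, and for smooth priors over a VC class when the number of examples per task equals the VC dimension \cite{yang}. We know of no earlier minimax rates for \eqref{eq:loss} over arbitrary $\mu$.

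Several of our tools are classical. Unbiased estimation of local averages by filtered back-projection underlies the wavelet--vaguelette method \cite{donoho}. Dimension-free approximation of convex hulls is due to Maurey \cite{pisier}; see \cite{barron,libarron} for its use for neural networks and mixtures. For $\ell=m$ we combine it with the estimator of Yatracos \cite{yatracos} and the entropy method of Siegel and Xu \cite{siegelxu}. For $\ell>m$ we view each short task as a random projection of a long one and fit $\mu$ by a rule of Dantzig type \cite{candes}. The main difficulty is that the variance is large near heavy clusters of $\mu$. We remove this effect with a weight built from an estimated Riesz potential.

Section \ref{sec:prelim} fixes the setting, and section \ref{sec:bounds} reduces the loss to errors at dyadic scales. Section \ref{sec:upper} constructs the estimators, and section \ref{sec:lower} proves the lower bounds. Section \ref{sec:sliced} treats the sliced Wasserstein distance. Two elementary lemmas are collected in the appendix.

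\section{Preliminaries}\label{sec:prelim}

Throughout, $1\le m\le\ell<d$, $n\ge3d$ and $p\ge1$. We put
\[
 \gamma=2\ell-m,\qquad t=\frac dn\log\frac nd,\qquad A=2p+\ell+1,\qquad r_j=2^{-j},
\]
so that $d/n\le t<1$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\simeq$, depend only on $m,\ell,p$. A subscript $d$ permits dependence on $d$ and on auxiliary exponents. We write $B$ for the unit ball of $\R^d$ and $\cP$ for the set of probability measures on $B$. The image of a finite signed measure $\xi$ under a matrix $G$ is $\xi_G$. We fix an $\eta$-net $\cN\subset B$ of $B$ with
\[
 \eta=(d/n)^{\ell+2},\qquad |\cN|\le(3/\eta)^d,\qquad\text{so that}\qquad \log(2|\cN|)\lesssim nt .
\]

\subsection{Smoothing and back-projection}

Let $U_1,U_2,\dots$ be independent and uniform on the unit ball of $\R^\ell$, and let $\kappa$ be the density of $\sum_{i\ge1}2^{-i}U_i$. It is radial and supported in the unit ball. It is smooth, because its Fourier transform decays faster than any power. With $\kappa_r=r^{-\ell}\kappa(\cdot/r)$ we have
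\begin{equation}\label{eq:refine}
 \kappa_{2r}=\kappa_r*\law(rU_1).
\end{equation}

\begin{lemma}\label{lem:filter}
Let $m<\ell$, and let $Q$ consist of the first $m$ rows of a Haar distributed orthogonal $\ell\times\ell$ matrix. There is a bounded continuous $h:\R^m\to\R$ such that, for all $z\in\R^\ell$,
\[
 \E\,h(Qz)=\kappa(z),\qquad \E\,h(Qz)^2\lesssim(1+|z|)^{-m}.
\]
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $\kappa(z)=\int_0^\infty a(s)s^{\ell-1}\E\cos(s\langle u,z\rangle)\,ds$, where $u$ is uniform on $S^{\ell-1}$ and $a$ is a multiple of the radial profile of $\widehat\kappa$. Define
\[
 h(y)=\int_0^\infty a(s)s^{\ell-1}\E\cos(s\langle v,y\rangle)\,ds
\]
with $v$ uniform on $S^{m-1}$. Since $Q^\top v$ is uniform on $S^{\ell-1}$, the first claim follows.

Up to a constant, $h$ is the Fourier transform of $w\mapsto a(|w|)|w|^{\ell-m}$ on $\R^m$. The weak derivatives of this function up to order $m$ are integrable, since they decay rapidly and are $O(|w|^{\ell-2m})$ at the origin. Hence $|h(y)|\lesssim(1+|y|)^{-m}$. Moreover, $|Qz|^2/|z|^2$ has the law $\mathrm{Beta}(\frac m2,\frac{\ell-m}2)$, so $\Prob(|Qz|\le s)\lesssim(s/|z|)^m$. Therefore
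\[
 \E\,h(Qz)^2\lesssim\int_0^\infty(1+s)^{-2m-1}\Prob(|Qz|\le s)\,ds\lesssim\min\{1,|z|^{-m}\}. \qedhere
\]
\end{proof}

\subsection{Problem setting}

We write $(X,Y,\beta)$ for a generic task in \eqref{eq:model} and allow two kinds of design.

\begin{assumption}\label{ass:design}
One of the following holds.
\begin{itemize}
\item[(G)] The matrices $X$ and $G$ have independent standard Gaussian entries.
\item[(S)] We have $\ell=m$, the matrices $X$ and $G$ have the same unknown law $\pi$, and $\E\exp(|Xv|^2/(4m))\le2$ for all $v\in B$.
\end{itemize}
\end{assumption}

For $\ell=m$, (G) is a special case of (S). The minimax risk is defined under (G) by
\[
 \cR_p=\inf_{\hat\mu}\sup_{\mu\in\cP}\E\,\cW_p(\hat\mu,\mu),
\]
where $\hat\mu$ ranges over possibly randomized estimators with values in $\cP$. Our estimators minimize lower semicontinuous functions over weakly compact sets, and we always take a measurable selection of minimizers. All upper bounds below are uniform in $\mu\in\cP$ and, under (S), in $\pi$.

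\section{Bounds on the Wasserstein distance}\label{sec:bounds}

For $0<r\le1$ we measure a compactly supported signed measure $\xi$ at scale $r$ by the seminorm
\[
 D_r(\xi)=\E_G\int_{\R^\ell}(1+|z|)^p\,|\kappa_r*\xi_G(z)|\,dz .
\]
Each moment of $|Gv|$ is bounded uniformly in $v\in B$. Hence $D_r(\mu)\lesssim1$ on $\cP$. Differentiating along the segment between $b,b'\in B$ also gives
\begin{equation}\label{eq:lip}
 \E_G\int(1+|z|)^A\,|\kappa_r(z-Gb)-\kappa_r(z-Gb')|\,dz\lesssim\frac{|b-b'|}{r}.
\end{equation}
The next bound is a smooth version of the dyadic coupling of \cite{dereich,fournier}.

\begin{prop}\label{prop:multi}
For $\mu,\nu\in\cP$ and $J\ge0$,
\[
 \cW_p^p(\mu,\nu)\lesssim r_J^p+\sum_{j=0}^Jr_j^p\,D_{r_j}(\mu-\nu).
\]
\end{prop}

\begin{proof}
Fix $G$, and let $a_j^+$ and $a_j^-$ be the positive and negative parts of $\kappa_{r_j}*(\mu-\nu)_G$. Convolution with $\kappa_{r_J}$ moves mass by at most $r_J$, so it suffices to couple $\kappa_{r_J}*\mu_G$ with $\kappa_{r_J}*\nu_G$. We match their common part at no cost, which leaves $a_J^+$ and $a_J^-$.

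For $j=J,\dots,1$, add an independent copy of $r_jU_1$ to each unmatched particle. By \eqref{eq:refine}, the two resulting measures differ by $a_{j-1}^+-a_{j-1}^-$. Matching their common part therefore leaves exactly $a_{j-1}^+$ and $a_{j-1}^-$. The mass matched in this step is at most $\int a_j^+$. Each particle involved has moved by at most $2r_j$ in total, so the initial positions of a matched pair differ by at most $4r_j$.

At the end, match $a_0^+$ and $a_0^-$ arbitrarily. A pair now at $z,z'$ was initially at distance at most $2+|z|+|z'|$, so this costs at most $C\int(1+|z|)^p(a_0^++a_0^-)\,dz$. Summing the costs and averaging over $G$ proves the claim.
\end{proof}

\begin{cor}\label{cor:assemble}
Under (G), any estimators $\hat\mu_0,\dots,\hat\mu_J$ can be combined into an estimator $\hat\mu$ with
\[
 \cW_p^p(\hat\mu,\mu)\lesssim r_J^p+\sum_{j=0}^Jr_j^p\,D_{r_j}(\hat\mu_j-\mu).
\]
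\end{cor}

\begin{proof}
Let $\hat\mu$ minimize $\sum_jr_j^pD_{r_j}(\hat\mu_j-\nu)$ over $\nu\in\cP$. Apply the triangle inequality and proposition \ref{prop:multi}.
\end{proof}

\section{Estimators and convergence rates}\label{sec:upper}

\subsection{The case $\ell>m$}

The following proposition is the main step.

\begin{prop}\label{prop:extra}
Suppose (G) holds and $\ell>m$. For each $0<r\le1$ there is an estimator $\hat\mu$ with
\[
 \E\,D_r(\hat\mu-\mu)\lesssim(r^{-\gamma}t)^{1/4}.
\]
\end{prop}

\begin{proof}
Since $D_r$ is bounded on $\cP$, we may assume $r^{-\gamma}t\le c_0$ for a small constant $c_0$. Then $r^m\ge t/c_0$ and $r\ge d/n$. For a probability measure $\lambda$ on any Euclidean space, define the potential
\[
 V_\lambda(x)=\int(r+|x-b|)^{-m}\,\lambda(db).
\]
Split the data into two parts, each of size at least $n/3$.

\emph{Step 1: a measure with a dominating potential.} For $x\in\cN$, let $\widehat V(x)$ be the average of $r^{-m}\mathbf 1\{|Y_i-X_ix|\le r\}$ over the first part. Its mean is $\overline V_\mu(x)$, where
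\[
 \overline V_\nu(x)=r^{-m}\int\Prob\big(|X(b-x)|\le r\big)\,\nu(db)\simeq V_\nu(x)\ge3^{-m}\qquad(\nu\in\cP).
\]
By the multiplicative Chernoff bound, $\frac12\overline V_\mu\le\widehat V\le2\overline V_\mu$ on all of $\cN$, except with probability at most
\[
 2|\cN|\,e^{-cnr^m}\le e^{-nt}\le t
\]
when $c_0$ is small. The exceptional event contributes at most $Ct$ to the risk, and we work on its complement. Let $\lambda\in\cP$ minimize $\max_{\cN}\widehat V/\overline V_\lambda$. Comparison with $\mu$ gives $\overline V_\mu\le2\widehat V\le4\overline V_\lambda$, so
\begin{equation}\label{eq:dominate}
 V_\mu(x)\lesssim V_\lambda(x)\qquad\text{for all }x\in\cN .
\end{equation}
From now on we condition on the first part of the data. Define
\[
 \omega(G,z)=\frac{(1+|z|)^A}{1+V_{\lambda_G}(z)},\qquad
 \langle\xi,\xi'\rangle_\omega=\E_G\int\omega\,(\kappa_r*\xi_G)(\kappa_r*\xi'_G)\,dz .
\]
Since $m<\ell$, we have $\int(1+|z|)^{-\ell-1}(1+|z-y|^{-m})\,dz\lesssim1$ uniformly in $y\in\R^\ell$. Thus $\int(1+|z|)^{2p}\omega^{-1}dz\lesssim1$, and the Cauchy--Schwarz inequality gives
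\begin{equation}\label{eq:cs}
 D_r(\xi)^2\lesssim\langle\xi,\xi\rangle_\omega .
\end{equation}

\emph{Step 2: unbiased estimates.} For a task $(X,Y)$ in the second part, draw an independent standard Gaussian matrix $X'\in\R^{(\ell-m)\times d}$ and an independent Haar orthogonal $\ell\times\ell$ matrix $O$. Let $Q$ be the first $m$ rows of $O$, and put
\[
 G=O^\top\begin{pmatrix}X\\X'\end{pmatrix}.
\]
Then $G$ is standard Gaussian, $G,Q,\beta$ are independent, and $Y=QG\beta$. By lemma \ref{lem:filter}, the observable function $T(z)=r^{-\ell}h((Y-Qz)/r)$ satisfies
\begin{equation}\label{eq:T}
 \E[T(z)\mid G]=\kappa_r*\mu_G(z),\qquad \E[T(z)^2\mid G]\lesssim r^{-\gamma}\,V_{\mu_G}(z).
\end{equation}
Consequently,
\[
 Z(x)=\int\omega(G,z)\,\kappa_r(z-Gx)\,T(z)\,dz
\]
has mean $\langle\delta_x,\mu\rangle_\omega$.

\emph{Step 3: the variance.} Fix $x\in\cN$. Moving the argument of a potential by at most $r$ changes its value by a factor of at most $2^m$. Jensen's inequality for the density $\kappa_r(\cdot-Gx)$ and \eqref{eq:T} therefore give
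\begin{equation}\label{eq:var1}
 \E\,Z(x)^2\lesssim r^{-\gamma}\,\E\Big[(1+|Gx|)^{2A}\,\frac{V_{\mu_G}(Gx)}{V_{\lambda_G}(Gx)}\Big].
\end{equation}
Write $x-b=|x-b|e_b$ with $|e_b|=1$. Each $Ge_b$ is standard Gaussian in $\R^\ell$, and
\[
 \min\{1,|Ge_b|\}\le\frac{r+|G(x-b)|}{r+|x-b|}\le\max\{1,|Ge_b|\}.
\]
Fix $1<q<\ell/m$, so that $|Ge_b|^{-m}\in L^q$. The left inequality and Minkowski's inequality yield
\[
 \norm{V_{\mu_G}(Gx)}_{L^q}\lesssim V_\mu(x).
\]
Let $\lambda^x$ be the probability measure proportional to $(r+|x-b|)^{-m}\lambda(db)$. The right inequality and the convexity of $s\mapsto1/s$ yield
\[
 \frac{V_\lambda(x)}{V_{\lambda_G}(Gx)}\le\int\max\{1,|Ge_b|\}^m\,\lambda^x(db).
\]
Each moment of the last integral is bounded independently of $d$, and so is each moment of $|Gx|$. By H\"older's inequality in \eqref{eq:var1}, followed by \eqref{eq:dominate},
\[
 \E\,Z(x)^2\lesssim r^{-\gamma}\,\frac{V_\mu(x)}{V_\lambda(x)}\lesssim r^{-\gamma}.
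\]

\emph{Step 4: the estimator.} Let $\widehat Z(x)$, $x\in\cN$, be the clipped means of lemma \ref{lem:clip}, computed from the second part of the data. Put
\[
 \Delta(\nu)=\max_{x\in\cN}\big|\langle\delta_x,\nu\rangle_\omega-\widehat Z(x)\big|,
\]
so that $\E\,\Delta(\mu)\lesssim(r^{-\gamma}t)^{1/2}$. Let $\hat\mu$ minimize $\Delta$ over $\cP$, and let $\xi=\hat\mu-\mu$. Then $|\langle\delta_x,\xi\rangle_\omega|\le2\Delta(\mu)$ on $\cN$. By \eqref{eq:lip} and $|\kappa_r*\xi_G|\lesssim r^{-\ell}$, the function $x\mapsto\langle\delta_x,\xi\rangle_\omega$ is $Cr^{-\ell-1}$-Lipschitz on $B$. Since $\xi$ has total variation at most $2$ and $r^{-\ell-1}\eta\le t$,
\[
 \langle\xi,\xi\rangle_\omega=\int\langle\delta_x,\xi\rangle_\omega\,\xi(dx)\le4\Delta(\mu)+Ct .
\]
The claim follows from \eqref{eq:cs} and Jensen's inequality.
\end{proof}

\begin{rem}
Without the denominator in $\omega$, the second moment of $Z(x)$ can be of order $r^{-2\ell}$ near a heavy cluster of $\mu$. The argument would then give $2\ell$ in place of $\gamma$. The denominator costs only a constant in \eqref{eq:cs}, because such clusters project onto sets of small volume.
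\end{rem}

In fixed dimension a different bound is better at coarse scales. We need it only for $(m,\ell)=(1,2)$.

\begin{prop}\label{prop:coarse}
Suppose (G) holds. For each $0<r\le1$ there is an estimator $\hat\mu$ with
\[
 \E\,D_r(\hat\mu-\mu)^2\lesssim_d r^{m-\ell-d}/n .
\]
\end{prop}

\begin{proof}
Let $\kappa'$ be the analogue of $\kappa$ on $\R^d$. The matrix $Q=(XX^\top)^{-1/2}X$ is distributed as $m$ rows of a Haar orthogonal $d\times d$ matrix, and $Q\beta$ is observed. Lemma \ref{lem:filter} in dimension $d$ thus gives sample means $\hat g_i$ with
\[
 \E\norm{\hat g_i-\kappa'_{r_i}*\mu}_{L^2(2B)}^2\lesssim_d r_i^{m-2d}/n\qquad(i\ge0).
\]
Put $a_i=r_i^{d-\ell}\min\{1,r_i/r\}^{2d}$, and let $\hat\mu$ minimize $\sum_ia_i\|\hat g_i-\kappa'_{r_i}*\nu\|_{L^2(2B)}^2$ over $\nu\in\cP$. For $\xi=\hat\mu-\mu$, the triangle inequality shows that
\[
 S=\sum_{i\ge0}a_i\norm{\kappa'_{r_i}*\xi}_{L^2}^2
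 \qquad\text{satisfies}\qquad
 \E S\lesssim_d\sum_{i\ge0}\frac{a_ir_i^{m-2d}}n\lesssim_d\frac{r^{m-\ell-d}}n .
\]
It remains to show that $D_r(\xi)^2\lesssim_dS$.

For $s\in\R^\ell\setminus\{0\}$ we have $G^\top s=|s|g$ with $g$ standard Gaussian, and $\E[(2+\norm G)^A\mid g]\lesssim_de^{|g|^2/4}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
 D_r(\xi)^2\lesssim\E_G\Big[(2+\norm G)^A\int|\widehat\kappa(rs)|^2|\widehat\xi(G^\top s)|^2ds\Big]\lesssim_d\int_{\R^d}|\widehat\xi(w)|^2H(w)\,dw,
\]
where
\[
 H(w)=\int_{\R^\ell}|\widehat\kappa(rs)|^2|s|^{-d}e^{-|w|^2/(4|s|^2)}\,ds\lesssim_d|w|^{\ell-d}(1+r|w|)^{-2d}.
\]
The last bound follows from the substitution $s=|w|s'$, the rapid decay of $\widehat\kappa$, and $d>\ell$. Now $\widehat{\kappa'}\ge\cos1$ on the unit ball. For $|w|\ge1$, choosing $i$ with $r_i\le1/|w|<2r_i$ gives $H(w)\lesssim_da_i|\widehat{\kappa'}(r_iw)|^2$. For $|w|<1$ we have $|\widehat\xi(w)|\lesssim_d\norm{\kappa'*\xi}_{L^2}$, and $H$ is integrable there. Both parts of the integral are therefore $\lesssim_dS$.
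\end{proof}

\subsection{The case $\ell=m$ with an unknown design}

Assume (S). We call a finite set $\cM$ of finitely supported signed measures an \emph{$\varepsilon$-cover at scale $r$} if, for every $\mu\in\cP$ and every $\pi$ allowed by (S), some $\lambda\in\cM$ satisfies $D_r(\mu-\lambda)\le\varepsilon$.

\begin{prop}\label{prop:select}
Let $r_J\ge d/n$, and for $0\le j\le J$ let $\cM_j$ be an $\varepsilon_j$-cover at scale $r_j$. There is an estimator $\hat\mu$, not depending on $\pi$, with
\[
 \E\,\cW_p^p(\hat\mu,\mu)\lesssim r_J^p+\sqrt t+\sum_{j=0}^Jr_j^p\Big(\varepsilon_j+\sqrt{\frac{\log|\cM_j|}n}\Big).
\]
\end{prop}

\begin{proof}
Let $\mathcal F_j$ consist of the functions
\[
 f(X,y)=\int\kappa_{r_j}(z-y)(1+|z|)^p\sign\big(\kappa_{r_j}*(\lambda-\lambda')_X(z)\big)\,dz,\qquad\lambda,\lambda'\in\cM_j,
\]
and write $\xi[f]=\int\E f(X,Xb)\,\xi(db)$. Then $|\xi[f]|\le D_{r_j}(\xi)$, with equality for $\xi=\lambda-\lambda'$. Approximating both $\mu$ and $\nu\in\cP$ from $\cM_j$ gives
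\begin{equation}\label{eq:yat}
 D_{r_j}(\mu-\nu)\le\max_{f\in\mathcal F_j}\big|(\mu-\nu)[f]\big|+4\varepsilon_j .
\end{equation}

For $x\in\cN$, the observable variable $f(X,Y)-f(X,Xx)$ has mean $(\mu-\delta_x)[f]$. Its second moment is at most $C$, since $|f(X,y)|\le(2+|y|)^p$. Lemma \ref{lem:clip} gives estimates $\hat e(f,x)$ of these means whose maximal error $E_j$ over $\mathcal F_j\times\cN$ satisfies
\[
 \E E_j\lesssim\sqrt{\log|\cM_j|/n}+\sqrt t .
\]
Let $\hat\mu$ minimize $\sum_jr_j^p\max_{f\in\mathcal F_j}|\int\hat e(f,x)\,\nu(dx)|$ over the probability measures $\nu$ on $\cN$. Let $\mu'$ be obtained by rounding $\mu$ to $\cN$. By \eqref{eq:lip}, $D_{r_j}(\mu-\mu')\lesssim\eta/r_j\le t$. Comparing $\hat\mu$ with $\mu'$ and using \eqref{eq:yat}, we get
\[
 \sum_jr_j^pD_{r_j}(\mu-\hat\mu)\le\sum_jr_j^p\,(4\varepsilon_j+2E_j+Ct).
\]
Proposition \ref{prop:multi} finishes the proof.
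\end{proof}

Part (i) of the next lemma is Maurey's argument. Part (ii) follows the method of \cite{siegelxu}. We give the proof because we need explicit dependence on $r$ and a cover that is independent of $\pi$.

\begin{lemma}\label{lem:covers}
Let $0<r\le1$ and $K\ge1$. There are $\varepsilon$-covers $\cM$ at scale $r$ with
\begin{itemize}
\item[(i)] $\varepsilon\lesssim r^{-m/2}K^{-1/2}+\eta/r$ and $\log|\cM|\lesssim Knt$;
\item[(ii)] $\varepsilon\lesssim_dr^{-m/2-s}K^{-1/2-s/d}$ and $\log|\cM|\lesssim_dK$, for any fixed $s>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The Hilbert seminorm $\norm\xi_r^2=\E_G\int(1+|z|)^A(\kappa_r*\xi_G)^2dz$ satisfies $D_r(\xi)\lesssim\norm\xi_r$, and $\norm{\delta_b}_r\lesssim r^{-m/2}$ for $b\in B$.

(i) Let $\cM$ consist of the empirical measures of $\lceil K\rceil$ points of $\cN$. Round $\mu$ to $\mu'$ as above and draw the points independently from $\mu'$. The resulting $\lambda$ has $\E\norm{\lambda-\mu'}_r^2\lesssim r^{-m}/K$.

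(ii) Divide $[-1,1]^d$ into $2^{id}$ dyadic cubes. Let $I_i$ be piecewise tensor Lagrange interpolation of degree $k=\lceil s\rceil$ at a fixed pattern of interior nodes. Let $I_i^*$ be its adjoint on measures, and put $I_{-1}=0$. The derivatives of order $k$ of $b\mapsto\delta_b$ have seminorm $\lesssim_dr^{-m/2-k}$. By Taylor's theorem,
\[
 \norm{\delta_b-I_i^*\delta_b}_r\lesssim_dr^{-m/2}\min\{1,2^{-i}/r\}^k\le r^{-m/2-s}2^{-is}.
\]
Hence $\mu=\sum_{i\ge0}(I_i^*-I_{i-1}^*)\mu$ in this seminorm. Since $I_iI_{i-1}=I_{i-1}$, the $i$th term equals
\[
 \sum_xc_x(\delta_x-I_{i-1}^*\delta_x),\qquad\sum_x|c_x|\lesssim_d1,
\]
where $x$ runs over the $(k+1)^d2^{id}$ nodes of level $i$. Each measure in parentheses has seminorm $\lesssim_dr^{-m/2-s}2^{-is}$.

Choose $i_0$ with $2^{i_0d}\le K<2^{(i_0+1)d}$, and put $\varepsilon_0=r^{-m/2-s}K^{-1/2-s/d}$. We apply lemma \ref{lem:round} at each level, after rescaling the coefficients by a constant.
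\begin{itemize}
\item For $i=i_0-u$, $u\ge0$, take $N=K2^{(s+1)u}$. The error is $\lesssim_d\varepsilon_02^{-u}$, and the logarithm of the number of approximants is $\lesssim_dK2^{-ud}(1+u)$.
\item For $i=i_0+u$, $u\ge1$, take $N=K2^{-su}$. The error is $\lesssim_d\varepsilon_02^{-su/2}$, and the logarithm of the number of approximants is $\lesssim_dK2^{-su}(1+u)$. If $N<1$ we use the single approximant $0$, which obeys the same bounds.
\end{itemize}
Both series converge. The approximants depend on neither $\mu$ nor $\pi$, so their sums form the required cover.
\end{proof}

\subsection{Convergence rates}

\begin{thm}[Constants independent of the dimension]\label{thm:uniform}
Under (G) or (S) there is an estimator with
\[
 \E\,\cW_p^p(\hat\mu,\mu)\lesssim
 \begin{cases}
  t^{p/\gamma}&\text{if }\gamma>4p,\\
  t^{1/4}\log(n/d)&\text{if }\gamma=4p,\\
  t^{1/4}&\text{if }\gamma<4p.
 \end{cases}
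\]
\end{thm}

\begin{proof}
Take the largest $J$ with $r_J\ge t^{1/\gamma}$. If $\ell>m$, combine proposition \ref{prop:extra} with corollary \ref{cor:assemble}. If $\ell=m$, combine proposition \ref{prop:select} with lemma \ref{lem:covers}(i) for $K=(r_j^mt)^{-1/2}$. In both cases
\[
 \E\,\cW_p^p(\hat\mu,\mu)\lesssim r_J^p+t^{1/4}\sum_{j=0}^Jr_j^{p-\gamma/4},
\]
and the sum is geometric.
\end{proof}

\begin{thm}[Fixed dimension]\label{thm:fixed}
\begin{itemize}
\item[(i)] Suppose (S) holds and $m<4p$. If $d>2p$, there is an estimator with
\[
 \E\,\cW_p^p(\hat\mu,\mu)\lesssim_dn^{-\frac{d-m+2p}{4d-2m}}.
\]
If $d\le2p$, then for each $a<1/2$ there is one with $\E\,\cW_p^p(\hat\mu,\mu)\lesssim_dn^{-a}$.
\item[(ii)] Suppose (G) holds and $(m,\ell)=(1,2)$. There is an estimator with
\[
 \E\,\cW_1(\hat\mu,\mu)\lesssim_dn^{-\frac d{4d-2}}(\log n)^{1/4}.
\]
\end{itemize}
\end{thm}

\begin{proof}
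Put $r_*=n^{-1/(2d-m)}$, and take the largest $J$ with $r_J\ge d/n$.

(i) As $s$ ranges over $(0,\infty)$, the number $\theta=\frac{d(m+2s)}{4(d+s)}$ ranges over $(m/4,d/2)$. Apply lemma \ref{lem:covers}(ii) at scale $r_j$ with $K=r_*^{-d}(r_*/r_j)^{2\theta}\ge1$. This gives
\[
 \varepsilon_j+\sqrt{\log|\cM_j|/n}\lesssim_dr_*^{(d-m)/2}(r_*/r_j)^\theta .
\]
If $d>2p$, use one value $\theta>p$ for the scales $r_j>r_*$ and one value $\theta<p$ for the others. The sum in proposition \ref{prop:select} is then $\lesssim_dr_*^{p+(d-m)/2}$. This is the stated rate, and it dominates $r_J^p+\sqrt t$. If $d\le2p$, use a single $\theta$. The sum is then $\lesssim_dr_*^{\theta+(d-m)/2}$, and its exponent in $n$ tends to $-1/2$ as $\theta\uparrow d/2$.

(ii) Use proposition \ref{prop:coarse} for $r_j>r_*$ and proposition \ref{prop:extra} otherwise. Corollary \ref{cor:assemble} gives
\[
 \E\,\cW_1(\hat\mu,\mu)\lesssim_dr_J+\sum_{r_j>r_*}r_j^{(1-d)/2}n^{-1/2}+\sum_{r_j\le r_*}(r_jt)^{1/4}\lesssim_dr_*^{d/2}(\log n)^{1/4}. \qedhere
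\]
\end{proof}

\section{Lower bounds and minimax rates}\label{sec:lower}

\subsection{Random clusters in a uniform background}

Assume (G). Fix $0<r\le1/4$ and an integer $K\ge r^{-\ell}$. Let $U,U'$ be uniform on $B$ and $b,b_1,\dots,b_K$ uniform on $\frac14B$, all independent. For $\bb=(b_1,\dots,b_K)$ put
\[
 \mu_\bb=\frac12\law(U)+\frac1{2K}\sum_{k=1}^K\law(b_k+rU\mid b_k)\in\cP .
\]

\begin{lemma}\label{lem:info}
The mutual information between $\bb$ and $n$ tasks drawn from $\mu_\bb$ is at most $Cnr^{-m}/K$.
\end{lemma}

\begin{proof}
Given $X$, observing $Y$ is equivalent to observing $Q\beta$, where $Q=(XX^\top)^{-1/2}X$ has orthonormal rows. The density of $QU$ is $g(y)=g(0)(1-|y|^2)_+^{(d-m)/2}$. The density $g_x$ of $Q(x+rU)$ is at most $r^{-m}g(0)$.

Compare the density $\frac12g+\frac1{2K}\sum_kg_{b_k}$ with its mean over $\bb$, and bound the Kullback--Leibler divergence by the $\chi^2$ divergence. Since the $b_k$ are independent, the mutual information is at most
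\[
 \frac n{2K}\,\E\int\frac{g_b^2}g\le\frac{nr^{-m}}{2K}\,\E\big(1-|Q(b+rU)|^2\big)^{-d/2}.
\]
The vector $b+rU$ is rotation invariant and has norm at most $1/2$. As $(1-x)^{-1}\le e^{4x/3}$ on $[0,1/4]$, the last expectation is at most $\E\exp(d|Q\vartheta|^2/6)$, with $\vartheta$ uniform on $S^{d-1}$. Jensen's inequality in the squared radius of a standard Gaussian vector bounds this by $\E\exp(\chi_m^2/6)=(3/2)^{m/2}$.
\end{proof}

Fix a nonzero real radial Schwartz function $\psi$ on $\R^\ell$ whose Fourier transform is supported in $\{1\le|s|\le2\}$. Put $\psi_r=r^{-\ell}\psi(\cdot/r)$ and
\[
 \Psi_x(G,z)=\E_U\,\psi_r\big(z-G(x+rU)\big).
\]
Norms and inner products of functions of $(G,z)$ are taken with respect to $\law(G)\otimes dz$. By Plancherel's theorem, $\langle\Psi_x,\Psi_y\rangle=r^{-\ell}\phi(x-y)$, where
\[
 \phi(x)=(2\pi)^{-\ell}\int|\widehat\psi(s)|^2\,\E\exp\Big(-\frac12|s|^2\,|x/r+U-U'|^2\Big)ds .
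\]
In particular,
\begin{equation}\label{eq:phi}
 \phi(0)\gtrsim1,\qquad0\le\phi(x)\lesssim e^{-|x|^2/(8r^2)}.
\end{equation}
We call $x$ \emph{isolated} from a list of points $(x_k)$ if $\sum_k\phi(x-x_k)\le\phi(0)/2$.

\begin{prop}\label{prop:fano}
Let $0<q\le1/16$. Suppose that, for every fixed list of $K$ points, $b$ is isolated from the list with probability at least $1-q$. If $n\le c\,r^mK^2\log(1/q)$ for a small enough constant $c$, then
\[
 \cR_1\gtrsim r^{1-\ell/2}K^{-1/2}.
\]
\end{prop}

\begin{proof}
Put $\rho=r^{-\ell/2}K^{-1/2}\le1$ and $v_\bb=K^{-1}\sum_k(\Psi_{b_k}-\E_b\Psi_b)$.

\emph{Step 1: regular configurations.} Let $f_G$ be the density of $Gb$ given $G$. We have $\Prob(|b-x|\le s)\le(4s)^d$ for all $x$, and $d\ge\ell+1$. By Plancherel's theorem,
\[
 \E_G\int f_G^2=(2\pi)^{-\ell/2}\,\E|b_1-b_2|^{-\ell}\le\frac{4^\ell d}{d-\ell}\lesssim1 .
\]
For each $G$ we have $\E_b\Psi_b^2=\Psi_0^2*f_G$, $\int\Psi_0^2\,dz\lesssim r^{-\ell}$ and $\int\Psi_0^4\,dz\lesssim r^{-3\ell}$. Expanding the fourth moment and using Young's convolution inequality gives
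\[
 \E\norm{v_\bb}_4^4\lesssim K^{-2}\norm{\E_b\Psi_b^2}_2^2+K^{-3}\norm{\Psi_0}_4^4\lesssim\rho^4+\rho^6\lesssim\rho^4 .
\]
Call $\bb$ regular if $\norm{v_\bb}_4\le C\rho$ and at least $3K/4$ of its points are isolated from its other points. By Markov's inequality, for a suitable $C$, $\bb$ is regular with probability at least $1-\frac1{12}-\frac14=\frac23$.

\emph{Step 2: separation.} Let $\bb,\bb'$ be regular, and suppose that at least $K/2$ points of $\bb$ are isolated from $\bb'$. Then there is a set $I$ of at least $K/4$ indices $k$ for which $b_k$ is isolated both from $\bb'$ and from the rest of $\bb$. Put $w=v_\bb-v_{\bb'}$ and $S=\sum_{k\in I}\Psi_{b_k}$. Since $\phi\ge0$,
\[
 \langle S,w\rangle\ge\frac{r^{-\ell}\phi(0)|I|}{2K},\qquad\norm S_2^2\le\frac32r^{-\ell}\phi(0)|I| .
\]
Thus $\norm w_2\gtrsim\rho$, and H\"older's inequality gives $\norm w_1\ge\norm w_2^3/\norm w_4^2\gtrsim\rho$. Now $w(G,\cdot)=2\psi_r*(\mu_\bb-\mu_{\bb'})_G$, and the function $\psi_r*\sign w(G,\cdot)$ is $C/r$-Lipschitz. Using it as a test function shows that
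\[
 \cW_1(\mu_\bb,\mu_{\bb'})\ge2c_1r\rho
\]
for a constant $c_1>0$.

\emph{Step 3: Fano's argument.} For an estimator $\hat\mu$, let $\mathcal E$ be the event that $\bb$ is regular and $\cW_1(\hat\mu,\mu_\bb)<c_1r\rho$. Suppose first that $\hat\mu$ is independent of $\bb$, and condition on it. If $\mathcal E$ can occur, fix one configuration $\bb'$ for which it does. By step 2, $\mathcal E$ forces more than $K/2$ points of $\bb$ not to be isolated from $\bb'$. This has probability at most $2^Kq^{K/2}\le q^{K/4}$.

Under the true joint law, the data processing inequality and lemma \ref{lem:info} therefore give
\[
 \Prob(\mathcal E)\le\frac{Cnr^{-m}/K+\log2}{(K/4)\log(1/q)}\le\frac12,
\]
where we used $K\ge4$. Hence $\cW_1(\hat\mu,\mu_\bb)\ge c_1r\rho$ with probability at least $1/6$.
\end{proof}

\subsection{Minimax rates}

\begin{thm}\label{thm:minimax}
Let $1\le m\le\ell<d$ and $n\ge3d$.
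\begin{itemize}
\item[(i)] If $2\ell-m>4p$, then
\[
 \cR_p\simeq\Big(\frac dn\log\frac nd\Big)^{1/(2\ell-m)}.
\]
The lower bound holds without the condition on $2\ell-m$.
\item[(ii)] If $2\ell-m\le4$ and $d\ge\log(n/d)$, then
\[
 \Big(\frac dn\Big)^{1/4}\Big(\log\frac nd\Big)^{-1/2}\lesssim\cR_1\lesssim\Big(\frac dn\Big)^{1/4}\Big(\log\frac nd\Big)^{5/4}.
\]
\item[(iii)] For fixed $m,\ell,d$ and $n\to\infty$,
\[
 \cR_1=n^{-a+o(1)},\qquad a=\min\Big\{\frac1{2\ell-m},\ \frac{d-\ell+2}{4d-2m}\Big\}.
\]
If $\ell=m\le3$ and $d\ge3$, then $\cR_1\simeq_dn^{-a}$.
\end{itemize}
\end{thm}

\begin{proof}
The upper bounds in (i) and (ii) follow from theorem \ref{thm:uniform} and Jensen's inequality. For (iii), note that
\[
 \gamma(d-\ell+2)-(4d-2m)=(\gamma-4)(d-\ell).
\]
So $a=1/\gamma$ when $\gamma\ge4$, and theorem \ref{thm:uniform} applies. When $\gamma<4$, either $\ell=m\le3$ or $(m,\ell)=(1,2)$, and theorem \ref{thm:fixed} applies.

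For the lower bounds we use proposition \ref{prop:fano} and $\cR_p\ge\cR_1$. By \eqref{eq:phi}, a point at distance more than $Cr\sqrt{\log K}$ from each of $K$ points is isolated from them. The probability that $b$ is not isolated is thus at most
\[
 q_0=K\big(Cr\sqrt{\log K}\big)^d .
\]
Below, $u=n/d$ and $c_0$ is a sufficiently small constant. We use $\ell\le d\ell/(\ell+1)$.

(i) Take $r=c_0t^{1/\gamma}$ and $K=\lceil r^{-\ell}\rceil$. Then
\[
 q_0\le\big(Cr^{1/(\ell+1)}\sqrt{\log(1/r)}\big)^d\le r^{d/(2\ell+2)}=:q\le\tfrac1{16}.
\]
Since $\log(1/t)\ge\frac12\log u$, we have $r^mK^2\log(1/q)\gtrsim c_0^{-\gamma}t^{-1}d\log u=c_0^{-\gamma}n$. The proposition applies and gives $\cR_1\gtrsim r$.

(ii) Take $r=c_0/\sqrt{\log u}$ and $K=\lceil r^{-\ell}\sqrt u\rceil$. Then $K\le c_0^{-\ell}u^C\le c_0^{-\ell}e^{Cd}$ and $\log K\le C\log(1/c_0)\log u$. Hence
\[
 q_0\le\big(Cc_0^{1/(\ell+1)}\sqrt{\log(1/c_0)}\big)^d\le16^{-d}=:q .
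\]
Moreover, $r^mK^2\log(1/q)\ge r^{-\gamma}ud\ge n/c_0$. The proposition gives $\cR_1\gtrsim ru^{-1/4}$.

(iii) By Markov's inequality and \eqref{eq:phi}, the probability that $b$ is not isolated is also at most $C_dKr^d$. Take $r=c_0n^{-1/(2d-m)}$, $K=\lfloor r^{-d}/(16C_d)\rfloor$ and $q=1/16$, where $c_0$ now depends on $d$. Then $K\ge r^{-\ell}$ and $r^mK^2\gtrsim_dc_0^{m-2d}n$. The proposition gives
\[
 \cR_1\gtrsim_dr^{(d-\ell+2)/2}\gtrsim_dn^{-\frac{d-\ell+2}{4d-2m}}.
\]
Together with the lower bound in (i), this completes the proof.
\end{proof}

\section{Random coefficient models in the sliced Wasserstein distance}\label{sec:sliced}

We return to the setting of \cite{lim}. Each task has one example, $Y=\langle X,\beta\rangle$, and $d\ge2$. Dividing by $|X|$, we may assume that the unknown law $\pi$ of $X$ lives on $S^{d-1}$. With $\sigma$ the uniform probability measure on the sphere, the loss is
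\[
 SW_p(\mu,\nu)=\Big(\int W_p^p(\mu_\vartheta,\nu_\vartheta)\,\sigma(d\vartheta)\Big)^{1/p}.
\]
The rates \eqref{eq:lyh} were proved for compactly supported $\mu$ and for designs with $d\pi/d\sigma\ge\tau_0$, where $\tau_0\in(0,1]$ is fixed. Let $\mathcal S_p$ be the minimax value of $\E\,SW_p(\hat\mu,\mu)$ over all $\mu\in\cP$ and all such designs.

\begin{cor}\label{cor:sliced}
With constants depending on $d$ and $\tau_0$,
\begin{align*}
 &\mathcal S_1\simeq_dn^{-\frac{d+1}{4d-2}}&&\text{for }d\ge3,\\
 &\mathcal S_2=n^{-\frac14+o(1)}&&\text{for }2\le d\le4,\\
 &n^{-\frac14}\lesssim_d\mathcal S_2\lesssim_dn^{-\frac{d+3}{8d-4}}&&\text{for }d\ge5.
\end{align*}
In particular, the rates \eqref{eq:lyh} are suboptimal by a power of $n$ for every $d\ge2$.
\end{cor}

\begin{proof}
Condition (S) holds with $m=1$, and $SW_p^p\le\cW_p^p/\tau_0$, where $\cW_p$ is computed under $\pi$. The upper bounds follow from theorem \ref{thm:fixed}(i).

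For the lower bounds take $\pi=\sigma$. This experiment is equivalent to the Gaussian one, in which $\cW_p=(\E|G|^p)^{1/p}SW_p$. The bound on $\mathcal S_1$ thus follows from theorem \ref{thm:minimax}(iii). For $\mathcal S_2$, consider the two measures on $\{0,e_1\}$ that give $e_1$ the masses $\frac12\pm c/\sqrt n$. Their $SW_2$ distance is $(2c/d)^{1/2}n^{-1/4}$. For small $c$ their $n$-fold products are within total variation distance $1/2$, and Le Cam's two-point bound applies.
\end{proof}

\begin{rem}[Models with an intercept]
To allow an intercept, \cite[Assumption 4.4]{lim} permits the design density to vanish. That assumption implies the following for some $\alpha>0$ and all small $\tau$: every direction lies within $C\tau^\alpha$ of the centre of a cap of radius $\tau^\alpha$ on which $d\pi/d\sigma>\tau$ almost everywhere. The exponents obtained in \cite[Thm.~4.2(ii)]{lim} are $\alpha/(2d\alpha+10\alpha+4)$ for $d\le5$ and $\alpha/(4d\alpha-2\alpha+4)$ for $d\ge6$.

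These are not optimal either. The function $g(\vartheta)=W_2(\hat\mu_\vartheta,\mu_\vartheta)$ is $2$-Lipschitz. Averaging over the nearby cap gives, with constants that also depend on those in the assumption,
\[
 g(\vartheta)^2\lesssim_d\tau^{2\alpha}+\tau^{-1-\alpha(d-1)}\int_{|\vartheta'-\vartheta|\le(C+1)\tau^\alpha}g(\vartheta')^2\,\pi(d\vartheta').
\]
Integrating over $\vartheta$ yields $SW_2^2\lesssim_d\tau^{2\alpha}+\tau^{-1}\cW_2^2$. Theorem \ref{thm:fixed}(i) gives $\E\,\cW_2^2\lesssim_dn^{-1/4}$. With $\tau=n^{-1/(8\alpha+4)}$ we obtain $\E\,SW_2(\hat\mu,\mu)\lesssim_dn^{-\alpha/(8\alpha+4)}$ in every dimension.
\end{rem}

\section{Conclusions}

The law of regression sequences of length $\ell$ can be learned from shorter sequences under an arbitrary task distribution on the unit ball, with a number of tasks that is linear in the dimension. When $2\ell-m>4$, this number is determined up to constants, including its logarithmic factor. In $\cW_1$ the minimax exponent is now known for all $m\le\ell<d$.

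Three questions remain. The first is the exact exponent for $p>1$ below the threshold $2\ell-m=4p$, starting with $SW_2$ for $d\ge5$. The second is extrapolation in length under non-Gaussian designs, since proposition \ref{prop:extra} uses the invariance of $G$ under orthogonal mixing of its rows. The third is whether the rates can be attained in time polynomial in $d$.

\appendix
\section{Technical lemmas}

\begin{lemma}[Clipped means]\label{lem:clip}
Let $Z_1,\dots,Z_M$ be random variables with $\E Z_k^2\le v$. Given $n$ independent copies of $(Z_1,\dots,Z_M)$, let $\widehat Z_k$ be the sample mean of $Z_k$ after clipping each copy to $[-\tau,\tau]$, where $\tau=\sqrt{vn/\log(2M)}$. Then
\[
 \E\max_k|\widehat Z_k-\E Z_k|\lesssim\sqrt{v\log(2M)/n}.
\]
\end{lemma}

\begin{proof}
Clipping changes each mean by at most $v/\tau$. By Bernstein's inequality and a union bound, the expected maximal fluctuation is at most $C(\sqrt{v\log(2M)/n}+\tau\log(2M)/n)$.
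\end{proof}

\begin{lemma}[Randomized rounding]\label{lem:round}
For $M\in\mathbb N$ and real $N\ge1$, let $\Lambda=\{\tilde c\in N^{-1}\mathbb Z^M:\norm{\tilde c}_1\le3\}$. Then
\[
 \log|\Lambda|\lesssim\min\{M,N\}\log\frac{2\max\{M,N\}}{\min\{M,N\}} .
\]
If $\norm c_1\le1$ and $w_1,\dots,w_M$ have Hilbert seminorm at most $1$, then some $\tilde c\in\Lambda$ satisfies
\[
 \Big\|\sum_k(c_k-\tilde c_k)w_k\Big\|\le\frac{\sqrt{3\min\{M,N\}}}N .
\]
\end{lemma}

\begin{proof}
With $L=\lfloor3N\rfloor$ we have $|\Lambda|\le2^{\min\{M,L\}}\binom{M+L}M$, which gives the first claim. For the second, round the $c_k$ independently and without bias to neighbouring points of $N^{-1}\mathbb Z$. Then $\E\norm{\tilde c}_1=\norm c_1$, and the expected squared error is at most
\[
 \sum_k\min\{|c_k|/N,N^{-2}\}\le\min\{M,N\}/N^2 .
\]
By Markov's inequality, both requirements hold with probability at least $1/3$.
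\end{proof}

\end{document}
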